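# Learning the Bridges of a Markov Random Field without Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

The partitioned ratio of Liu, Suzuki and Sugiyama reveals the edges between two partitions of a Markov random field. For $m$ variables and $d$ pairwise factors of strength at least $\tau$, their support consistency theorem requires $n\gtrsim(d^2+d\tau^{-2})\log m$ samples. We remove $d$ from this bound. First, we show that a bounded pairwise partitioned ratio is a combination of short formulas once either partition is held fixed, even if every edge is present. Second, we estimate all inter-partition parameters with entrywise error $O(\sqrt{\log m/n})$, so that $n\gtrsim\tau^{-2}\log m$ samples suffice. An average overlap condition replaces the eigenvalue, incoherence and smoothness assumptions, and no model is imposed inside the partitions. Third, we show that this sample size is optimal, and that it can rise to order $\sqrt m$ or more when three-node factors are allowed.

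## 1 Introduction

The variables of a Markov random field (MRF) often fall into two partitions $X$ and $Y$, and only the edges between them are of interest. Liu, Suzuki and Sugiyama (2015) proposed to read these edges from the *partitioned ratio* (PR) $\frac{P(X,Y)}{P(X)P(Y)}$, whose factors they call *bridges*.

Their Theorem 4 concerns a bounded pairwise PR with $d$ nonzero factors, each of strength at least $\tau$. Under eigenvalue, incoherence and smoothness assumptions, a group lasso recovers the factors when

$$n\gtrsim (d^2+d\tau^{-2})\log m. \tag{1}$$

This guarantee depends on sparsity. If a few strong edges coexist with many faint ones, $d$ can be of order $m^2$, and (1) says nothing even about the strong edges until $n\gtrsim m^4$.

Does a bounded PR need to be sparse in order to be learned? We prove that it does not. With $d_{\max}$ denoting the largest degree in the inter-partition graph, the bounds compare as follows.

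| | Sufficient sample size | Size of the convex programs |
|---|---|---|
| Liu et al. (2015, 2016) | $(d^2+d\tau^{-2})\log m$ | polynomial |
| Theorem 1 | $\tau^{-2}\log m$ (optimal) | $m^{O(1+\log(1/\tau))}$ |
| Theorem 2 | $\min\{\sqrt d,\ d_{\max},\ \tau^{-1}\}\,\tau^{-2}\log m$ | polynomial |

In both new theorems $\tau$ may be chosen freely. The estimators return no false edge and every edge of strength at least $\tau$, whatever the number of weaker edges.

We keep the bounded ratio assumption and weaken the model assumption. We replace the other three assumptions by one overlap condition. For binary variables, it says that no variable can be predicted almost perfectly from the rest of its own partition. We do not claim that it follows from the three assumptions it replaces. Our features must also be finite sums of products of univariate functions, which is no restriction on a finite alphabet.

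Section 2 sets up the problem and Section 3 proves the representation by short formulas. Section 4 describes the estimators and Section 5 states their guarantees. Sections 6 and 7 give related works and an example. The remaining proofs are in Section 9.

## 2 Background

### 2.1 Background and Motivation

For binary variables, the inter-partition part of the log-PR is a bilinear form $x^\top\Theta y$. A bound on this form does not bound $\sum_{u,v}|\Theta_{uv}|$, so the usual $\ell_1$ analysis does not apply. For fixed $y$, however, the form is linear in $x$, and its coefficients do have bounded $\ell_1$ norm.

The denominator of the PR is a product measure, so an integral against it can be approximated one partition at a time. It is therefore enough that the PR be simple in $x$ and in $y$ separately.

### 2.2 Definitions

**Notations.** Let $X=(X_u)_{u\in T_1}$ and $Y=(Y_v)_{v\in T_2}$ have coordinates in a standard Borel space $\mathcal X$, and let $m=|T_1|+|T_2|$. Their joint law is $P$, the marginals are $P_1,P_2$, and $Q=P_1\otimes P_2$. We write $\mu[\phi]=\int\phi\,d\mu$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise norms, and

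$$\|\Theta\|_\square=\max\{\sigma^\top\Theta\sigma':\|\sigma\|_\infty,\|\sigma'\|_\infty\le1\}.$$

Fix a probability measure $\nu$ on $\mathcal X$. The operator $I_u$ integrates coordinate $u$ against $\nu$. Fix functions $\psi_1,\dots,\psi_q$ that are centered and orthonormal under $\nu$, with $|\psi_j|\le\Psi$. Let $\psi(x)$ stack all $\psi_j(x_u)$, and put

$$F_\Theta(x,y)=\psi(x)^\top\Theta\,\psi(y).$$

The matrix $\Theta$ has a $q\times q$ block $\Theta_{uv}$ for each $(u,v)\in T_1\times T_2$.

**Definition 1 (Cross-pairwise PR).** The PR $g=dP/dQ$ is *cross-pairwise* if, for some measurable $a$ and $b$,

$$g(x,y)=\exp\{F_{\Theta^*}(x,y)-a(x)-b(y)\}. \tag{2}$$

It is *$\gamma$-bounded*, with $\gamma\ge1$, if the exponent lies in $[-\gamma,\gamma]$ throughout $\mathcal X^m$.

After a change of basis, (2) contains the pairwise PR model with arbitrary features on a finite alphabet, or with polynomial features on a bounded interval. That model additionally requires $a$ and $b$ to be pairwise.

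**Definition 2 (Overlap).** A node $u\in T_1$ has *overlap* $\kappa$ if there is a function $\rho_u(x)\in[0,1]$, not depending on $x_u$, such that

$$P(X_u\in\cdot\mid X_{T_1\setminus u})\ge\rho_u(X)\,\nu(\cdot)\ \text{ a.s.},\qquad P_1[\rho_u]\ge\kappa.$$

The definition for $T_2$ is symmetric.

For binary variables and uniform $\nu$, the largest such $\kappa$ is twice the Bayes error of predicting $X_u$ from $X_{T_1\setminus u}$.

We rescale $\rho_u$ so that its mean is exactly $\kappa$. The measure $\phi\mapsto P_1[\rho_uI_u\phi]$ is at most $P_1$, so it has a density $w_u\in[0,1]$. Thus, for all bounded $\phi$,

$$P_1[w_u\phi]=P_1[\rho_uI_u\phi],\qquad P_1[\rho_u]=\kappa. \tag{3}$$

**Definition 3 (Formula).** An *atom* is the constant $1$ or a function $(1+\psi_j(z)/\Psi)/2$ of a single coordinate $z$ of $(x,y)$. A *formula* is a rooted binary tree with atoms at its leaves and multiplication at its inner nodes. At each node, the value $t$ may be replaced by $1-t$. The *size* $|A|$ of a formula $A$ is its number of leaves.

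Formulas take values in $[0,1]$. There are at most $4^s\cdot2^{2s}\cdot(qm+1)^s$ formulas of size $s$. Hence the weights

$$\pi_A=\{32(qm+1)\}^{-|A|}$$

sum to at most one.

## 3 Representation over Short Formulas

Throughout, put

$$\Gamma=2\gamma q^2\Psi^2,\qquad B=\Gamma\Psi^2,\qquad r=1+\frac{e^{-2B}}{8B}.$$

Note that $\Psi\ge1$, so $B\ge2$. Define

$$\|\phi\|=\inf\Big\{\sum_A|c_A|r^{|A|}:\ \phi=\sum_Ac_AA\ \text{ pointwise}\Big\}.$$

The *section norm* $\|\phi\|_{\rm sec}$ is the supremum of $\|\phi(\cdot,y)\|$ and $\|\phi(x,\cdot)\|$ over all $x$ and $y$.

### 3.1 Fundamental Properties

The norm is countably subadditive. If $\phi=\mathbb E[cA]$ for a random coefficient $c$ and a random formula $A$, collecting terms gives $\|\phi\|\le\mathbb E[|c|r^{|A|}]$.

**Proposition 1.**

1. $\|\phi\|_\infty\le\|\phi\|$, $\|1\|\le2$, and $\|\psi_j(z)\|\le4\Psi$ for each coordinate $z$.
2. $\|\phi\phi'\|\le\|\phi\|\|\phi'\|$ and $\|e^\phi\|\le2e^{\|\phi\|}$.
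3. Fixing some coordinates, or averaging them against a probability measure, does not increase the norm. The resulting representation does not involve those coordinates. In particular, $\|\phi\|_{\rm sec}\le\|\phi\|$.

*Proof.* For 1, use $0\le A\le1$, $r\le2$, and $\psi_j/\Psi=A-(1-A)$ for an atom $A$. For 2, sizes add under multiplication, and the exponential is given by its power series.

For 3, a formula is affine in each leaf separately. A fixed leaf of value $t$ can therefore be replaced by an independent Bernoulli$(t)$ constant without changing the expected value. Both $1$ and $0=1-1$ have size one, so the size is unchanged. Averaging the fixed coordinates is one further mixture. ∎

### 3.2 Simplification of a Bounded PR

**Proposition 2.** A $\gamma$-bounded cross-pairwise PR satisfies $\|\Theta^*\|_\square\le\Gamma/2$.

*Proof.* For $\|\sigma\|_\infty\le1$, let $\mu_\sigma$ be the product probability measure whose $u$-th factor has $\nu$-density $1+\sum_j\sigma_{uj}\psi_j/(q\Psi)$. Then $\mu_\sigma[\psi]=\sigma/(q\Psi)$. Integrate $\log g$ against $(\mu_\sigma-\mu_{-\sigma})\otimes(\mu_{\sigma'}-\mu_{-\sigma'})$. The terms $a$ and $b$ cancel, leaving $4\sigma^\top\Theta^*\sigma'/(q\Psi)^2\le4\gamma$. ∎

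The functions $a$ and $b$ may contain interactions of every order. The next proposition shows that their norms are nevertheless bounded independently of $m$ and of the marginals.

**Proposition 3.** Let $\|\Theta\|_\square\le\Gamma$. For probability measures $\mu_1,\mu_2$, define

$$a(x)=\log\int e^{F_\Theta(x,y)}\mu_2(dy),\qquad b(y)=\log\int e^{F_\Theta(x,y)-a(x)}\mu_1(dx). \tag{4}$$

Then $\|F_\Theta\|_{\rm sec}\le6B$ and $\|a\|+\|b\|\le12B$.

*Proof.* Fix $y$. Then $F_\Theta(x,y)=\sum_{u,j}\beta_{uj}\psi_j(x_u)/\Psi$ with $\sum|\beta_{uj}|\le B$. Define a random formula $A_y$ of size one as follows. With probability $|\beta_{uj}|/B$, it is $(1+\operatorname{sign}(\beta_{uj})\psi_j(x_u)/\Psi)/2$. The remaining probability is split equally between $0$ and $1$. Then

$$\mathbb EA_y(x)=\frac12+\frac{F_\Theta(x,y)}{2B},$$

so $\|F_\Theta(\cdot,y)\|\le3Br\le6B$. The other sections are symmetric.

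Now draw $y\sim\mu_2$, an independent $N\sim\text{Poisson}(2B)$, and conditionally independent copies $A_1,\dots,A_N$ of $A_y$. The Poisson generating function gives

$$J:=\mathbb E[A_1\cdots A_N]=\int e^{F_\Theta(\cdot,y)-B}\mu_2(dy)=e^{a-B}.$$

The function $1-A_1\cdots A_N$ vanishes if $N=0$ and is a formula of size $N$ otherwise. Therefore

$$\|1-J\|\le\mathbb E[r^N;N\ge1]=e^{2B(r-1)}-e^{-2B}\le1-\tfrac12e^{-2B}.$$

From $\log J=-\sum_{i\ge1}(1-J)^i/i$ we get $\|\log J\|\le2B+\log2$, and hence $\|a\|\le5B$.

Since $|a|\le B$, the measure $e^{-a}\mu_1$ has mass in $[e^{-B},e^B]$. Normalizing it and repeating the argument gives $\|b\|\le5B+2B$. ∎

In (2), shift a constant between $a$ and $b$ so that $P_2[e^{-b}]=1$. Because $gQ$ has marginals $P_1$ and $P_2$, equations (4) hold almost everywhere with $\mu_2=e^{-b}P_2$ and $\mu_1=P_1$. From now on we use the versions of $a,b,g$ defined everywhere by (4). They satisfy

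$$\|a\|+\|b\|\le12B,\qquad\|\log g\|_{\rm sec}\le18B. \tag{5}$$

## 4 Algorithm

We split the sample into three batches of size $n$. For a confidence parameter $\epsilon\in(0,1/2]$ and $n\ge\log(m/\epsilon)$, put

$$\delta=\sqrt{\log(m/\epsilon)/n}\le1.$$

The values $\gamma$ and $\kappa$ are inputs.

**Step 1: balancing.** The weight $w_u$ in (3) makes $X_u$ independent of the rest of its partition. It may be too complicated to estimate, so we only enforce (3) on short formulas.

Let $k=\max\{2,\lceil\log(1/\delta)/\log r\rceil\}$ and fix $u\in T_1$. The indices $A$ are the formulas in $x$ of size at most $k$, together with an extra index $*$ for which $\pi_*=|*|=1$. Define

$$\xi_A(w,\rho)=wA-\rho I_uA,\qquad\xi_*(w,\rho)=\rho-\kappa.$$

Start from $s_0=0$. For each observation $X^{(i)}$ of the first batch, compute

$$c_A=\pi_A\sinh(\delta s_{i-1}(A)),\qquad\phi_i=\sum_{A\ne*}c_AA,$$

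$$w^{(i)}=\mathbf 1\{\phi_i<0\},\qquad\rho^{(i)}=\mathbf 1\{I_u\phi_i>c_*\},$$

$$s_i(A)=s_{i-1}(A)+\xi_A(w^{(i)},\rho^{(i)})(X^{(i)}).$$

Let $\hat w_u$ and $\hat\rho_u$ be the averages of the functions $w^{(i)}$ and $\rho^{(i)}$. Do the same for each $v\in T_2$.

**Step 2: local fitting.** Fix $(u,v)\in T_1\times T_2$ and write $I=I_uI_v$. Let $\hat P$ be the empirical law of the second batch, and set $\hat M[\phi]=\hat P[\hat w_u\hat w_v\phi]$. With $R=45qB$, define

$$\mathcal H=\Big\{h-Ih:\ h=\sum_{|A|\le k}c_AA,\ \ \sum_A|c_A|r^{|A|}\le R\Big\},$$

where the formulas now involve both partitions. Let $\hat h$ solve the convex problem

$$\min_{h\in\mathcal H}\hat M[e^{-h}]$$

to within $\delta$ in objective value.

**Step 3: correction.** For $\chi=\psi_j(x_u)\psi_l(y_v)$, set

$$(\hat\Theta_{uv})_{jl}=\frac{\hat M\big[e^{-\hat h}\{\chi+I(\chi\hat h)\}\big]}{\hat M[e^{-\hat h}]},\qquad 0/0:=0. \tag{6}$$

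**A polynomial-size variant.** Run Step 1 with $k=2$. Let $\mathcal K$ be the set of matrices

$$\Theta=D^{1/2}WD'^{1/2},\qquad\|W\|_{\rm op}\le\Gamma, \tag{7}$$

where $D,D'$ are nonnegative diagonal matrices of trace one. This is the semidefinite constraint $\left(\begin{smallmatrix}\Gamma D&\Theta\\\Theta^\top&\Gamma D'\end{smallmatrix}\right)\succeq0$, and it implies $\|\Theta\|_\square\le\Gamma$.

Let $\hat P_1,\hat P_2$ be the marginals of $\hat P$, let $\hat Q=\hat P_1\otimes\hat P_2$, and put $\lambda=\Psi^2\sqrt{2\log(4q^2m^2/\epsilon)/n}$. Solve, to within $\delta$, the convex problem

$$\min_{\Theta\in\mathcal K,\ a',\,b'}\ \hat Q[e^{F_\Theta-a'-b'}]-\hat P[F_\Theta-a'-b']+\lambda\|\Theta\|_1, \tag{8}$$

where $a'$ and $b'$ are free on the observed values of $X$ and $Y$. Call the solution $(\Theta^\circ,a',b')$. Define $a^\circ,b^\circ$ by (4), with $\Theta=\Theta^\circ$, $\mu_2\propto e^{-b'}\hat P_2$ and $\mu_1=\hat P_1$. Put $\tilde h=F_{\Theta^\circ}-a^\circ-b^\circ$.

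On the third batch, let $\tilde P$ be the empirical law, and let $\tilde Q$ average over the pairs $(X^{(i)},Y^{(i')})$ with $i\ne i'$. With $\alpha=\hat w_u\psi_j(x_u)/\kappa$ and $\beta=\hat w_v\psi_l(y_v)/\kappa$, set

$$(\tilde\Theta_{uv})_{jl}=\tilde Q[\alpha\beta(\tilde h-1)]+\tilde P[\alpha\beta e^{-\tilde h}]. \tag{9}$$

## 5 Support Consistency

### 5.1 Notations

The inter-partition edge set is $S=\{(u,v):\Theta^*_{uv}\ne0\}$. It has size $d$ and maximum degree $d_{\max}$. The $d$ in (1) also counts factors inside the partitions, which we treat as nuisance parameters. For $\tau\in(0,1]$, put

$$S_\tau=\{(u,v):\|\Theta^*_{uv}\|_{\max}\ge\tau\},\qquad\hat S=\{(u,v):\|\hat\Theta_{uv}\|_{\max}>\tau/2\},$$

and define $\tilde S$ from $\tilde\Theta$ in the same way.

The letters $C$ and $L$ denote constants that depend only on $(q,\Psi,\gamma)$ and may change from line to line. They lie in $[1,e^{c\gamma}]$ for some $c=c(q,\Psi)$, so they are polynomial in the bound $e^\gamma$ on the ratio.

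### 5.2 Assumptions

**Assumption 1 (Correct Cross Model).** The PR is cross-pairwise.

**Assumption 2 (Bounded Ratio).** The PR is $\gamma$-bounded.

**Assumption 3 (Overlap).** Every node has overlap $\kappa>0$.

### 5.3 Sufficient Conditions for Bridge Recovery

**Theorem 1.** Under Assumptions 1–3, with probability at least $1-\epsilon$,

$$\|\hat\Theta-\Theta^*\|_{\max}\le\frac C{\kappa^2}\sqrt{\frac{\log(m/\epsilon)}n}.$$

If $n\ge L\kappa^{-4}\tau^{-2}\log(m/\epsilon)$, then on the same event:

- **No false edges:** $\hat S\subseteq S$.
- **Recovery of strong edges:** $S_\tau\subseteq\hat S$.

In particular, $\hat S=S$ if every edge has strength at least $\tau$.

**Theorem 2.** Under Assumptions 1–3, with probability at least $1-\epsilon$,

$$\|\tilde\Theta-\Theta^*\|_{\max}\le C\kappa^{-2}\min\{\delta^{2/3},\ (1+\|\Theta^*\|_1)\delta\}.$$

For $d\ge1$, we have $S_\tau\subseteq\tilde S\subseteq S$ on this event if

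$$n\ge L\kappa^{-4}\tau^{-2}\min\{\sqrt d,\ d_{\max},\ (\kappa^2\tau)^{-1}\}\log(m/\epsilon).$$

**Remarks.** For fixed $\gamma$ and $\kappa$, Theorem 1 improves (1) by a factor of at least $d$, and Theorem 2 by a factor of at least $\sqrt d$. At the stated sample size, the programs in Theorem 1 have $m^{O(1+\log(1/\tau))}$ variables. This is polynomial for fixed $\tau$ and quasi-polynomial in general. Theorem 2 already attains the optimal order when $d_{\max}$ or $\|\Theta^*\|_1$ is bounded.

### 5.4 Necessary Conditions

**Theorem 3.** Let $\mathcal X=\{\pm1\}$, let $\nu$ be uniform, and let $q=1$ with $\psi_1(z)=z$.

(a) Let $m\ge8$ be even and $\tau\le1/2$. Any procedure using at most $\tau^{-2}\log(m/2)$ samples fails to recover $S$, with probability at least $1/2$, for some model with $\gamma=\kappa=1$ and a single edge of strength $\tau$.

(b) Let $m=N+2$ with $N$ a power of two. Allow also factors $x_ux_{u'}y_v$ in the exponent of (2), and keep $\gamma=2$ and $\kappa=1/5$. Consider testing whether a given inter-partition pair is conditionally independent or has a pairwise coefficient above $1/10$. Any test using at most $\sqrt N/10$ samples has worst-case error at least $3/8$.

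Part (a) shows that the dependence on $m$ and $\tau$ in Theorem 1 is optimal. Part (b) shows that boundedness stops being a substitute for sparsity beyond pairwise bridges.

## 6 Related Works

The closest results are those of Liu et al. (2015) and the conference version, Liu et al. (2016). Both require (1). For changes between two MRFs, Liu et al. (2017) prove a similar bound. Fazayeli and Banerjee (2016) give estimation bounds through restricted strong convexity. Kim, Liu and Kolar (2021) avoid incoherence by debiasing, with an approximately sparse parameter and inverse Hessian. All of these guarantees depend on sparsity or a similar low-dimensional structure.

Model (2) is the log-bilinear association model (Osius, 2009) and the model of inverse entropic optimal transport. Apart from the constraint $\mathcal K$, problem (8) is that of Carlier et al. (2023). Andrade, Peyré and Poon (2024, Theorem 5) prove support consistency for that problem under an irrepresentability condition, with a factor exponential in $\|\Theta^*\|_1$.

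Klivans and Meka (2017) and Wu, Sanghavi and Dimakis (2019) learn pairwise MRFs of bounded $\ell_1$ width from $O(\tau^{-4}\log m)$ samples. They require a parametric model for the whole field. Eskenazis and Ivanisvili (2022) showed that boundedness can replace sparsity when learning low-degree functions under the uniform distribution. Our marginals are unknown and nonparametric. To our knowledge, no earlier result gives an entrywise $\sqrt{\log m/n}$ rate in this setting without sparsity.

Several of our tools are borrowed.

- The Poisson representation in Proposition 3 comes from exact simulation (Beskos and Roberts, 2005) and is in the spirit of Bernoulli factories (Nacu and Peres, 2005).
- Step 1 is an approachability argument (Blackwell, 1956) with the threshold weights of the dense model theorem (Reingold et al., 2008). Gopalan et al. (2022) study such multiaccurate weights, and Okoroafor, Kleinberg and Kim (2025) use related online-to-batch constructions.
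- Step 2 uses the interaction screening loss of Vuffray et al. (2016).
- Combining balancing with a bias correction follows Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018).
- Theorem 3(a) is the standard single-edge argument (Santhanam and Wainwright, 2012).

## 7 An Example

Let $\mu_1,\mu_2$ be any laws on binary cubes in which each coordinate takes either value with conditional probability at least $1/10$. Let $P\propto\mu_1(x)\mu_2(y)e^{x^\top\Theta^*y}$. Suppose $\Theta^*$ is zero except for a block $N^{-3/2}H$, where $H$ is an $N\times N$ Hadamard matrix. Then $|x^\top\Theta^*y|\le1$, so Assumptions 1–3 hold with absolute constants.

Here $d=N^2$, $\tau=d^{-3/4}$ and $\|\Theta^*\|_1=d^{1/4}$. Even when its other assumptions hold, bound (1) asks for order $d^{5/2}\log m$ samples. Theorem 1 needs order $d^{3/2}\log m$.

Now add one edge of strength $1$ outside the block. Both of our estimators find it, with no false edges, from $O(\log m)$ samples, even if $d$ is of order $m^2$. This remains true for $\mu_1\propto\exp(-|\sum_ux_u|)$, where the covariance of $X$ has an eigenvalue of size $O(1/|T_1|)$.

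## 8 Conclusion

Under average overlap, the edges of a bounded cross-pairwise PR can be learned with the optimal sample size $\tau^{-2}\log m$, regardless of their number. We do not know whether this sample size is always attainable in time polynomial in both $m$ and $1/\tau$.

## 9 Proofs of Theorems and Lemmas

We repeatedly use

$$\tfrac12e^{-K}t^2\le e^t-1-t\le\tfrac12e^Kt^2\qquad(|t|\le K). \tag{10}$$

We also use $\log(1/\pi_A)\le C|A|n\delta^2$ and $|A|\le r^{|A|}/(r-1)\le Cr^{|A|}$.

### 9.1 The Proof of the Main Theorem

Fix $(u,v)$, write $I=I_uI_v$, and define

$$M[\phi]=Q[\hat\rho_u\hat\rho_v\,I(g\phi)].$$

By Lemmas 1 and 2 below, with probability at least $1-\epsilon/2$, the following hold for all pairs and all $\phi$ simultaneously:

$$|\hat M[\phi]-M[\phi]|\le C\delta\|\phi\|,\qquad P_1[\hat\rho_u],\ P_2[\hat\rho_v]\ge\kappa-C\delta. \tag{11}$$

The rest of the proof is deterministic.

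**The local target is close to $\mathcal H$.** Let $h^*=\log g-I\log g$. Let $F^{uv}$ collect the terms of $F_{\Theta^*}$ that involve $x_u$ or $y_v$. The other terms of $F_{\Theta^*}$ cancel in $h^*$, so

$$h^*=h_0-Ih_0,\qquad h_0=F^{uv}-a-b.$$

The coefficients of $F^{uv}$ lie in $q$ rows and $q$ columns of $\Theta^*$, each of $\ell_1$ norm at most $\Gamma$. By Proposition 1 and (5),

$$\|h_0\|\le2q\Gamma(4\Psi)^2+12B\le44qB<R.$$

Take a representation of $h_0$ with $\sum|c_A|r^{|A|}\le R$, and delete the formulas of size above $k$. This changes $h_0$ by at most $Rr^{-k}\le R\delta$ uniformly. Hence some $h_k\in\mathcal H$ satisfies $\|h_k-h^*\|_\infty\le2R\delta$. Both $h^*$ and all members of $\mathcal H$ have norm at most $2R$, and $I$ maps them to zero.

**The fit has squared error $O(\delta)$.** Put $\omega=\hat\rho_u\hat\rho_ve^{I\log g}$ and $Z=Q[\omega]$. The function $\omega$ lies in $[0,C]$ and does not depend on $(x_u,y_v)$. We have

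$$M[e^{-h}\phi]=Q[\omega\,I(e^{h^*-h}\phi)]. \tag{12}$$

Let $E(h)=Q[\omega\,I((h^*-h)^2)]$. Since $I(h^*-h)=0$, (10) and (12) give

$$E(h)/C\le M[e^{-h}]-Z\le CE(h)\qquad(h\in\mathcal H). \tag{13}$$

On $\mathcal H$ we have $\|e^{-h}\|\le2e^{2R}$. By (11) and the definition of $\hat h$,

$$M[e^{-\hat h}]\le M[e^{-h_k}]+C\delta\le Z+C\delta.$$

Thus $E(\hat h)\le C\delta$.

**The correction cancels the first-order error.** Let $\theta=(\Theta^*_{uv})_{jl}$ and $\chi=\psi_j(x_u)\psi_l(y_v)$. Since $\chi$ is centered in each of its two coordinates, $I(\chi\phi)=0$ whenever $\phi$ is free of $x_u$ or free of $y_v$. Orthonormality then gives $I(\chi h^*)=\theta$.

Put $\Delta=h^*-\hat h$ and $U=\chi+I(\chi\hat h)-\theta$, so that $\|U\|\le C$. From $I\chi=I\Delta=0$,

$$I((1+\Delta)U)=I(\chi\Delta)+I(\chi\hat h)-\theta=0.$$

By (12) and (10),

$$|M[e^{-\hat h}U]|=\big|Q[\omega\,I((e^\Delta-1-\Delta)U)]\big|\le CE(\hat h)\le C\delta.$$

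By (11), $|\hat M[e^{-\hat h}U]|\le C\delta$ as well.

**The denominator.** Suppose $\delta\le\kappa^2/C_1$ for a sufficiently large constant $C_1$. Then (5) and (11) give $Z\ge e^{-18B}\kappa^2/4$. By (11) and (13), $\hat M[e^{-\hat h}]\ge Z-C\delta\ge Z/2$. Therefore

$$|(\hat\Theta_{uv})_{jl}-\theta|=\frac{|\hat M[e^{-\hat h}U]|}{\hat M[e^{-\hat h}]}\le C\kappa^{-2}\delta.$$

If instead $\delta>\kappa^2/C_1$, the same bound is immediate. Indeed, (6) is zero or a weighted average of quantities bounded by $C$, and $|\theta|\le\Gamma$. This proves the error bound. The recovery statements follow in Section 9.7. ∎

### 9.2 Lemma 1

**Lemma 1.** For any size limit $k$, with probability at least $1-\epsilon/4$, every node $u\in T_1$ and every index $A$ of Step 1 satisfy

$$|P_1[\xi_A(\hat w_u,\hat\rho_u)]|\le C|A|\delta, \tag{14}$$

and likewise for $T_2$. If $r^{-k}\le\delta$, then on this event every function $\phi$ of $x$ satisfies

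$$|P_1[\hat w_u\phi]-P_1[\hat\rho_uI_u\phi]|\le C\delta\|\phi\|, \tag{15}$$

and likewise for $T_2$.

*Proof.* Fix $u$ and let $V_i=\sum_A\pi_A\cosh(\delta s_i(A))$, so that $V_0\le2$. For $|t|\le1$,

$$\cosh(s+t)\le(1+t^2)\cosh s+t\sinh s.$$

Since $|\xi_A|\le1$,

$$V_i\le(1+\delta^2)V_{i-1}+\delta\sum_Ac_A\,\xi_A(w^{(i)},\rho^{(i)})(X^{(i)}).$$

For any $w$ and $\rho$,

$$\sum_Ac_A\xi_A(w,\rho)=w\phi_i+\rho(c_*-I_u\phi_i)-c_*\kappa.$$

The pair $(w^{(i)},\rho^{(i)})$ minimizes this expression pointwise over $[0,1]^2$. By (3), the expression has $P_1$-mean zero at $(w_u,\rho_u)$. Its mean at $(w^{(i)},\rho^{(i)})$, given the past, is therefore nonpositive. It follows that $\mathbb EV_n\le2e^{n\delta^2}$.

Put $\epsilon'=\epsilon/(12m)$. By Markov's inequality, with probability at least $1-\epsilon'$, all $A$ satisfy

$$\delta|s_n(A)|\le n\delta^2+\log\frac4{\pi_A\epsilon'}\le C|A|n\delta^2.$$

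Since $\xi_A$ is affine, $s_n(A)-nP_1[\xi_A(\hat w_u,\hat\rho_u)]$ is a sum of $n$ martingale differences bounded by $2$. By the Azuma–Hoeffding inequality, its absolute value is at most

$$\sqrt{8n\log(2/(\pi_A\epsilon'))}\le C|A|n\delta,$$

except with probability $\pi_A\epsilon'$. The total failure probability over all nodes and indices is at most $3m\epsilon'=\epsilon/4$. This proves (14).

For a formula $\phi=A$ with $|A|\le k$, the left side of (15) is at most $C\delta r^{|A|}$ by (14). For $|A|>k$, it is at most $1\le\delta r^{|A|}$. Now sum over a representation of $\phi$, which may be taken to involve only $x$ by Proposition 1. ∎

### 9.3 Lemma 2

**Lemma 2.** Condition on a first batch for which (15) holds at all nodes. With probability at least $1-\epsilon/4$, we have $|\hat M[\phi]-M[\phi]|\le C\delta\|\phi\|$ for all pairs $(u,v)$ and all $\phi$.

*Proof.* The weights are now fixed functions with values in $[0,1]$. Apply Hoeffding's inequality to $\hat w_u\hat w_vA$, with failure probability $\pi_A\epsilon/(4m^2)$ for each pair and each formula. The resulting deviation is at most $C\delta r^{|A|}$. Summing over a representation of $\phi$ and using $P=gQ$ gives

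$$|\hat M[\phi]-Q[\hat w_u\hat w_vg\phi]|\le C\delta\|\phi\|.$$

Put $K=g\phi$. By (5) and Proposition 1, $\|K\|_{\rm sec}\le C\|\phi\|$. We now use that $Q$ is a product measure. Apply (15) to $K(\cdot,y)$ and integrate against $\hat w_vP_2$:

$$|Q[\hat w_u\hat w_vK]-Q[\hat\rho_u\hat w_vI_uK]|\le C\delta\|\phi\|.$$

Next apply (15) for $v$ to $K(x,\cdot)$, average $x_u$ against $\nu$, and integrate against $\hat\rho_uP_1$:

$$|Q[\hat\rho_u\hat w_vI_uK]-Q[\hat\rho_u\hat\rho_vI_uI_vK]|\le C\delta\|\phi\|.$$

The last integral is $M[\phi]$. ∎

### 9.4 Lemma 3

We use the factorization form of Grothendieck's theorem (see Pisier, 2012). Every real matrix $\Theta$ can be written as $D^{1/2}WD'^{1/2}$, with $D,D'$ nonnegative diagonal matrices of trace one and $\|W\|_{\rm op}\le K_G\|\Theta\|_\square$, where $K_G<2$. By Proposition 2, $\Theta^*\in\mathcal K$.

**Lemma 3.** We have $\|\Theta^*\|_1\le C\min\{d^{1/4},d_{\max}^{1/2}\}$. Moreover, for each integer $s\ge1$ there is $\Theta'\in\mathcal K$ with

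$$\|\Theta'\|_1\le\Gamma\sqrt s,\qquad Q[(F_{\Theta'}-F_{\Theta^*})^2]\le\Gamma^2\Psi^4/s.$$

*Proof.* Write $\Theta^*_{il}=\sqrt{p_ip'_l}\,W_{il}$ as in (7). Every row and column of $W$ has Euclidean norm at most $\Gamma$. Hölder's inequality gives Littlewood's $4/3$ bound,

$$\sum_{i,l}|\Theta^*_{il}|^{4/3}=\sum_{i,l}(p_iW_{il}^2)^{1/3}(p'_lW_{il}^2)^{1/3}(p_ip'_l)^{1/3}\le\Gamma^{4/3}.$$

There are at most $q^2d$ nonzero entries, so $\|\Theta^*\|_1\le(q^2d)^{1/4}\Gamma$. Each row has at most $qd_{\max}$ nonzero entries, so Cauchy–Schwarz also gives

$$\|\Theta^*\|_1^2\le\Big(\sum_{(i,l):\,\Theta^*_{il}\ne0}p_i\Big)\Big(\sum_{i,l}p'_lW_{il}^2\Big)\le qd_{\max}\Gamma^2.$$

For the second claim, put $U=D^{1/2}\psi(X)$ and $V=D'^{1/2}\psi(Y)$. Both have Euclidean norm at most $\Psi$. Let $\Pi$ project onto the top $s$ eigenvectors of $P_1[UU^\top]$, or be the identity if $s$ exceeds the dimension. The remaining eigenvalues are at most $\Psi^2/s$.

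Set $\Theta'=D^{1/2}\Pi WD'^{1/2}\in\mathcal K$. Cauchy–Schwarz gives $\|\Theta'\|_1\le\|\Pi W\|_F\le\Gamma\sqrt s$. Since $U$ and $V$ are independent under $Q$,

$$Q\big[(U^\top(\mathrm{Id}-\Pi)WV)^2\big]\le\frac{\Psi^2}sP_2\big[\|WV\|_2^2\big]\le\frac{\Gamma^2\Psi^4}s.\qquad∎$$

### 9.5 Lemma 4

**Lemma 4.** With probability at least $1-\epsilon/2$,

$$Q[(\tilde h-\log g)^2]\le C\min\{\delta^{2/3},(1+\|\Theta^*\|_1)\delta\}.$$

*Proof.* Apply Hoeffding's inequality to all formulas, as in Lemma 2, and to all entries of $\psi(X)\psi(Y)^\top$. With probability at least $1-\epsilon/4-\epsilon/8$,

$$|(\hat P-P)[\phi]|\le C\delta\|\phi\|,\qquad|(\hat P-P)[F_\Theta]|\le\lambda\|\Theta\|_1$$

for all $\phi$ and $\Theta$. The first bound includes functions of one partition alone. Since

$$\hat Q-Q=(\hat P_1-P_1)\otimes\hat P_2+P_1\otimes(\hat P_2-P_2),$$

we obtain $|(\hat Q-Q)[\phi]|\le C\delta\|\phi\|_{\rm sec}$.

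Let $\ell(h)=Q[e^h]-P[h]$ and $\hat\ell(h)=\hat Q[e^h]-\hat P[h]$. For $h=F_\Theta-a''-b''$ with $\Theta\in\mathcal K$ and $\|a''\|+\|b''\|\le12B$, Propositions 1 and 3 give

$$|\hat\ell(h)-\ell(h)|\le C\delta+\lambda\|\Theta\|_1. \tag{16}$$

By Proposition 3, this applies to $\tilde h$.

Passing from $(a',b')$ to $(a^\circ,b^\circ)$ shifts a constant between the two functions, then minimizes (8) exactly in the first, and then in the second. It does not increase the objective. For $\Theta'\in\mathcal K$ and $h'=F_{\Theta'}-a-b$, two uses of (16) therefore give

$$\ell(\tilde h)\le\hat\ell(\tilde h)+\lambda\|\Theta^\circ\|_1+C\delta\le\ell(h')+2\lambda\|\Theta'\|_1+C\delta.$$

Moreover, $\ell(h)-\ell(\log g)=Q[g(e^t-1-t)]$ with $t=h-\log g$. The functions $\tilde h$, $h'$ and $\log g$ are bounded by $18B$, and $\lambda\le C\delta$. Hence (10) yields

$$Q[(\tilde h-\log g)^2]\le C\big\{\delta+\delta\|\Theta'\|_1+Q[(F_{\Theta'}-F_{\Theta^*})^2]\big\}.$$

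Take either $\Theta'=\Theta^*$ or the matrix of Lemma 3 with $s=\lceil\delta^{-2/3}\rceil$. ∎

### 9.6 The Proof of Theorem 2

Condition on the first two batches, on the events of Lemmas 1 and 4. The functions $\psi_j(x_u)$ and $\psi_j(x_u)\psi_{j'}(x_{u'})$ are combinations of formulas of size at most two, with absolute coefficients summing to at most $9\Psi^2$. Thus (14), including the index $*$, gives

$$|P_1[\alpha]|\le C\delta/\kappa,\qquad\|P_1[\alpha\psi]-\mathbf e_{uj}\|_\infty\le C\delta/\kappa,$$

where $\mathbf e_{uj}$ is a coordinate vector. The same holds for $\beta$. Since $Q$ is a product,

$$Q[\alpha\beta\log g]=P_1[\alpha\psi]^\top\Theta^*P_2[\beta\psi]-P_1[\alpha a]P_2[\beta]-P_1[\alpha]P_2[\beta b].$$

Using $\|\Theta^*\|_\square\le\Gamma$ and (5), this differs from $(\Theta^*_{uv})_{jl}$ by at most $C\kappa^{-2}\delta$.

With $\Delta=\log g-\tilde h$, the conditional mean of (9) is

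$$Q[\alpha\beta\log g]+Q[\alpha\beta(e^\Delta-1-\Delta)].$$

The last term is at most $C\kappa^{-2}Q[\Delta^2]$ in absolute value, and Lemma 4 bounds it.

Finally, the summands in (9) are bounded by $C\kappa^{-2}$. A sample mean or an order-two U-statistic whose kernel has range of length $J$ deviates from its mean by more than $t$ with probability at most $2\exp(-2\lfloor n/2\rfloor t^2/J^2)$ (Hoeffding, 1963). By a union bound, with probability at least $1-\epsilon/4$, all entries of (9) are within $C\kappa^{-2}\delta$ of their conditional means. Adding the three errors proves the bound. ∎

### 9.7 Sample Complexity Analysis

If the entrywise error is at most $\tau/3$, thresholding at $\tau/2$ keeps every edge of $S_\tau$ and no pair outside $S$.

In Theorem 1 this holds once $n\ge9C^2\kappa^{-4}\tau^{-2}\log(m/\epsilon)$. In Theorem 2 it holds once either

$$n\ge L\kappa^{-6}\tau^{-3}\log(m/\epsilon)\quad\text{or}\quad n\ge L\kappa^{-4}\tau^{-2}(1+\|\Theta^*\|_1)^2\log(m/\epsilon).$$

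For $d\ge1$, Lemma 3 gives $(1+\|\Theta^*\|_1)^2\le C\min\{\sqrt d,d_{\max}\}$. This completes the proofs of both theorems.

### 9.8 The Proof of Theorem 3

Here $n$ denotes the total sample size.

**(a)** Take $|T_1|=|T_2|=m/2$ and the $K=m^2/4$ laws proportional to $e^{\tau x_uy_v}$. Each has uniform marginals and $|\log g|\le1$. Its Kullback–Leibler divergence from the uniform law is $\tau\tanh\tau-\log\cosh\tau\le\tau^2/2$. By Fano's inequality, the average error probability is at least

$$1-\frac{n\tau^2/2+\log2}{\log K}\ge\frac12.$$

**(b)** Let $X=(X_0,Z)$ with $Z\in\{\pm1\}^N$, and let $Y$ be a single sign. Let $c_1,\dots,c_N$ be the rows of a Hadamard matrix. For $\sigma\in\{\pm1\}^N$, put

$$W_\sigma=N^{-2}\sum_j\sigma_jc_jc_j^\top,\qquad f_\sigma(z)=z^\top W_\sigma z.$$

Orthogonality gives $|f_\sigma|\le1$ and $\|W_\sigma\|_F^2=1/N$. Each diagonal entry of $W_\sigma$ equals $\bar\sigma/N$, where $\bar\sigma=N^{-1}\sum_j\sigma_j$.

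Define $P_\sigma$ by the following steps.

1. Draw $J$ uniformly from $\{1,\dots,N\}$.
2. Obtain $Z$ by flipping each coordinate of $c_J$ independently with probability $1/4$.
3. Given $J$, independently draw $X_0$ with mean $\sigma_J/2$.
4. Draw $Y$ with probabilities proportional to $e^{yf_\sigma(Z)}$.

The PR has cross part $yf_\sigma(z)$ and satisfies $|\log g|\le2$. Every node has overlap at least $1/5$. The variables $X_0$ and $Y$ are independent given $Z$.

Now draw $\sigma$ uniformly and write $Z=c_J/2+\eta$. Given $J$, the coordinates of $\eta$ are independent and centered, with variance $3/4$ and absolute value at most $3/2$. We have

$$f_\sigma(Z)-\frac{\sigma_J}4=\frac{\sigma_Jc_J^\top\eta}N+\sum_{i\ne l}(W_\sigma)_{il}\eta_i\eta_l+\frac{\bar\sigma}N\sum_i\eta_i^2.$$

The three terms have second moments at most $\frac3{4N}$, $\frac9{8N}$ and $\frac{81}{16N}$. The left side therefore has second moment at most $21/N$.

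The divergence between two signs with natural parameters $t,t'$ is at most $(t-t')^2/2$. Replace $f_\sigma(Z)$ by $\sigma_J/4$ in step 4. By the chain rule and Pinsker's inequality, this changes the law of $n$ samples, averaged over $\sigma$, by at most $\sqrt{21n/(4N)}$ in total variation.

The $n$ values of $J$ are distinct except with probability at most $n^2/(2N)$. When they are distinct, the corresponding $\sigma_J$ are independent uniform signs. We may therefore replace them by fresh signs at a further cost of $n^2/(2N)$.

The samples are now i.i.d. from a law $P^\dagger$ under which $Z$ is independent of $(X_0,Y)$. The signs $X_0$ and $Y$ are uniform, with correlation $\varrho=\frac12\tanh\frac14$. This law has PR $1+\varrho x_0y$ and satisfies Assumptions 1–3 with $\gamma=2$ and $\kappa=1/5$. Its edge coefficient is $\operatorname{artanh}\varrho>1/10$.

For $1\le n\le\sqrt N/10$, the two total variation costs sum to at most $\sqrt{21/400}+1/200<1/4$. The two error probabilities of any test between $P^\dagger$ and the mixture over $\sigma$ thus sum to at least $3/4$. Hence the test errs with probability at least $3/8$ under $P^\dagger$ or under some $P_\sigma$. ∎
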